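# A Short Proof of the Smoothness of the Sliced Wasserstein Energy Away from Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract** This article gives a short proof of the regularity theorem of Bonneel, Rabin, Peyré and Pfister for the sliced Wasserstein barycenter energy of a point cloud, in a corrected form. The energy is $\mathscr C^1$ on the set of clouds with distinct points. Its gradient is Lipschitz, with an explicit constant, on the set of clouds whose points are at mutual distance at least $\rho>0$. The original statement omits these two restrictions. We show that neither can be dropped, unless every input of positive weight is a single Dirac mass. The proof compares the energy with the sum of the pairwise distances through the rearrangement inequality, and never examines how sorting permutations vary.

**Keywords** Optimal transport · Sliced Wasserstein distance · Barycenter of measures · Rearrangement inequality

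## 1 Introduction

The sliced Wasserstein distance compares two measures by projecting them on lines and averaging the resulting 1-D transport costs. For point clouds, each cost is obtained by sorting. A barycenter of several clouds can then be sought by gradient descent on a weighted sum $\mathscr E$ of squared sliced distances. Since sorting is not differentiable, one needs to know how much smoothness the average over directions restores.

Theorem 1 of Bonneel et al. [1] gives a formula for $\nabla\mathscr E$ at clouds with distinct points. It also asserts that $\mathscr E$ is $\mathscr C^1$ on the whole space, with a uniformly Lipschitz gradient. *Read literally, this assertion is false.* For the single input $Y=(e,-e)$, where $e$ is a unit vector of $\mathbb R^d$, one has

$$\mathscr E(tY)=\frac{(|t|-1)^2}{2d},\qquad t\in\mathbb R. \tag{1}$$

The derivative jumps at $t=0$. Hence $\mathscr E$ is not differentiable there, and its gradient is not Lipschitz even on the set of clouds with distinct points. We prove the theorem with the restrictions that this example calls for.

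### 1.1 Previous work

*First order regularity.* The energy $\mathscr E$ was introduced by Rabin et al. [8]. The proof in [1, Appendix D] fixes a cloud with distinct points and splits the sphere in two. A first lemma shows that the sorting permutations are stable on one part. A second covers the other part by spherical bands and estimates their volume. The resulting error terms are then bounded, once for the energy and once for the gradient. The constant in the volume estimate depends on the distances between the points, which is where uniformity is lost.

Tanguy, Flamary and Delon [9, Theorem 2.2] restate the result on clouds with distinct points and outline the same argument. They correct the gradient formula, but keep a single Lipschitz constant. Vauthier, Korba and Mérigot [11, Propositions 3.1 and B.9] prove $\mathscr C^1$ regularity at distinct points for general target measures.

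*Second order properties.* Semi-concavity of the energy is shown in [9,11]. Vauthier [10] computes its Hessian at clouds with no three aligned points, and shows that $\mathscr C^2$ regularity can fail at other clouds with distinct points. His formula involves the ratios of quantile gaps to pairwise distances that also govern our constant. Cozzi and Santambrogio [3] study semi-convexity along Wasserstein geodesics, under assumptions on the measures.

*Classical tools.* A function that is both semi-concave and semi-convex has a locally Lipschitz gradient [2]. Our proof follows this principle, and its last step is the usual co-coercivity argument [7, Theorem 2.1.5]. The expression of a sum of pairwise distances on the line through sorted values is the classical formula for Gini's mean difference [4]. Hertrich et al. [6] combine sorting with slicing to evaluate gradients of such sums in $\mathbb R^d$. The quadratic upper bound on the norm that we use underlies Weiszfeld's algorithm [13].

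### 1.2 Contributions

The energy is known to be a quadratic function minus a convex function $H$. Our observation is that a second convex function, of the same form as $H$, can be added to $H$ so that the sum is a multiple of

$$\sum_{k<l}\|X_k-X_l\|.$$

The Taylor remainder of $H$ therefore lies between zero and the remainder of this explicit function. This one inequality gives differentiability, the gradient formula and the Lipschitz bound (Theorem 1). It replaces the splitting of the sphere, both lemmas and the error estimates of [1]. We are not aware of an earlier use of this comparison.

Appendix A contains the whole proof, which relies only on the textbook facts (2)–(4) below. Section 3 is not needed for it. That section shows that the restrictions cannot be dropped, and that our constant is attained for a pair of Diracs in the plane. It also gives conditions under which a single Lipschitz constant holds along a gradient descent.

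### 1.3 Notations

We fix $d\geqslant1$ and $N\geqslant2$ (for $N=1$ the energy is quadratic). A cloud is an element $X=(X_1,\dots,X_N)$ of the Euclidean space $\mathbb R^{d\times N}$. We write $\mu_X=\frac1N\sum_k\delta_{X_k}$ and

$$\operatorname{sep}(X)=\min_{k<l}\|X_k-X_l\|,\qquad \mathbb U=\{\operatorname{sep}>0\},\qquad \mathbb U_\rho=\{\operatorname{sep}\geqslant\rho\}.$$

Integrals in $\theta$ are taken against the uniform probability measure on $\mathbb S^{d-1}$, and $X_\theta=(\langle X_k,\theta\rangle)_k\in\mathbb R^N$. For $x\in\mathbb R^N$, we denote by $x^\uparrow$ its non-decreasing rearrangement, and by $\sigma_x$ any permutation such that $x^\uparrow=x\circ\sigma_x$.

The quadratic Wasserstein distance between clouds on the line is [12, Section 2.2]

$$\mathrm W(\mu_x,\mu_y)^2=\frac1N\|x^\uparrow-y^\uparrow\|^2. \tag{2}$$

The rearrangement inequality [5, Theorem 368] states that, for $p_1\leqslant\dots\leqslant p_N$, $z\in\mathbb R^N$ and any permutation $r$,

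$$\sum_k p_{r(k)}z_k\leqslant\langle p,z^\uparrow\rangle,\qquad\text{with equality if } r=\sigma_z^{-1}. \tag{3}$$

By rotation invariance, for all $u\in\mathbb R^d$,

$$\int\langle u,\theta\rangle\,\theta\,\mathrm d\theta=\frac ud,\qquad \int|\langle u,\theta\rangle|\,\mathrm d\theta=c_d\|u\|,\qquad\text{where } c_d=\int|\theta_1|\,\mathrm d\theta\leqslant\frac1{\sqrt d}. \tag{4}$$

## 2 Smoothness of the Sliced Energy

### 2.1 Sliced Barycenter Energy

**Definition 1** (Sliced energy)**.** *For finitely many input clouds $(X^{(i)})_{i\in I}$ in $\mathbb R^{d\times N}$, and weights $\lambda_i\geqslant0$ summing to one, let*

$$\mathscr E(X)=\sum_{i\in I}\frac{\lambda_i}2\int \mathrm W\big(\mu_{X_\theta},\mu_{X^{(i)}_\theta}\big)^2\,\mathrm d\theta. \tag{5}$$

The inputs may have repeated points. They enter our estimates through the average of their sorted projections and its largest gap,

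$$q(\theta)=\sum_{i\in I}\lambda_i\big(X^{(i)}_\theta\big)^\uparrow,\qquad D=\max_{\theta}\max_{j<N}\big(q_{j+1}(\theta)-q_j(\theta)\big). \tag{6}$$

Note that $D\leqslant\sum_i\lambda_i\operatorname{diam}X^{(i)}$. We also set

$$a=\frac1{Nd},\qquad K=\frac{c_dD}2.$$

### 2.2 Regularity at Distinct Points

**Theorem 1.** *The energy $\mathscr E$ is continuous on $\mathbb R^{d\times N}$ and $\mathscr C^1$ on $\mathbb U$. For $X\in\mathbb U$ and any choice of sorting permutations,*

$$\nabla_{X_k}\mathscr E(X)=\frac1N\sum_{i\in I}\lambda_i\int\Big(X_\theta-X^{(i)}_\theta\circ\sigma_{X^{(i)}_\theta}\circ\sigma_{X_\theta}^{-1}\Big)_k\,\theta\,\mathrm d\theta. \tag{7}$$

*For all $\rho>0$ and $X,Z\in\mathbb U_\rho$,*

$$\|\nabla\mathscr E(Z)-\nabla\mathscr E(X)\|\leqslant\kappa_\rho\|Z-X\|,\qquad\text{where }\kappa_\rho=\max\Big\{a,\ \frac K\rho-a\Big\}. \tag{8}$$

*For all $X\in\mathbb U$ and $Z\in\mathbb R^{d\times N}$,*

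$$\mathscr E(Z)\leqslant\mathscr E(X)+\langle\nabla\mathscr E(X),Z-X\rangle+\frac a2\|Z-X\|^2. \tag{9}$$

We prove this theorem in Appendix A. Formula (7) is formula (38) of [1], with the factor $1/N$ and the inverse on $\sigma_{X_\theta}$ restored as in [9]. The bound (8) holds even when the segment from $X$ to $Z$ leaves $\mathbb U$. Inequality (9) is the semi-concavity known from [9,11], and its constant does not depend on the separation.

## 3 Behavior Near Collisions

The results of this section are proved in Appendix B.

### 3.1 Necessity of the Restrictions

One has $D=0$ exactly when every input of positive weight is one point repeated $N$ times. This is the only case in which the unrestricted statement holds.

**Proposition 1.**

1. *If $D=0$, then $\mathscr E$ is a quadratic polynomial.*
2. *If $D>0$, then $\mathscr E$ is not differentiable at $0$. Moreover, there is $c>0$ such that, for all $\rho>0$, every Lipschitz constant of $\nabla\mathscr E$ on $\mathbb U_\rho$ is at least $c/\rho-a$. In particular, $\nabla\mathscr E$ is not Lipschitz on $\mathbb U$.*
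3. *If some input of positive weight has distinct points, then $\mathscr E$ is differentiable at no point outside $\mathbb U$.*

### 3.2 A Case Study: Two Diracs in the Plane

The example of [1, Section 5.1] shows that the constant in (8) cannot be lowered in general.

**Proposition 2.** *Let $d=N=2$, with the single input $((0,1),(0,-1))$. For every $\rho>0$, the smallest Lipschitz constant of $\nabla\mathscr E$ on $\mathbb U_\rho$ is $\kappa_\rho$.*

### 3.3 Application to Gradient Descent

In [1], the uniform constant serves to justify the iterations

$$X^{[\ell+1]}=X^{[\ell]}-\tau_\ell\nabla\mathscr E(X^{[\ell]}). \tag{10}$$

Under the following conditions, the iterates stay in one set $\mathbb U_\rho$, so that (8) supplies such a constant.

**Corollary 1.** *Suppose that some input of positive weight has distinct points, that $X^{[0]}\in\mathbb U$, and that $0<\tau\leqslant\tau_\ell\leqslant Nd$ for all $\ell$. Then the iterates (10) stay in a bounded subset of $\mathbb U_\rho$ for some $\rho>0$. Their energy is non-increasing, and all their cluster points are stationary points of $\mathscr E$.*

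This adapts to discrete inputs the descent and separation results of [11, Propositions 3.2 and 3.3]. Convergence of the whole sequence, for one discrete target and a constant step in $(0,Nd)$, is proved in [10].

## 4 Conclusion

The sliced energy is at least as regular as the sum of the pairwise distances, in the sense of the remainder bound (12) below. This gives the theorem of [1] at clouds with distinct points, with a Lipschitz constant of order $1/\rho$ at small separation $\rho$. Unless all inputs of positive weight are single Dirac masses, this order is exact and no global constant exists.

## A Proof of Theorem 1

*Notations.* A *profile* is a continuous map $p:\mathbb S^{d-1}\to\mathbb R^N$ with $p_1\leqslant\dots\leqslant p_N$. The map $q$ in (6) is a profile. Given a cloud $X$, let $r_\theta=\sigma_{X_\theta}^{-1}$, so that $r_\theta(k)$ is the rank of $\langle X_k,\theta\rangle$. Ties are broken in any measurable way, for instance by index. Define

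$$H_p(X)=\frac1N\int\langle p(\theta),X_\theta^\uparrow\rangle\,\mathrm d\theta,\qquad B_p(X)_k=\frac1N\int p_{r_\theta(k)}(\theta)\,\theta\,\mathrm d\theta,$$

$$R_p(X,Z)=H_p(Z)-H_p(X)-\langle B_p(X),Z-X\rangle.$$

These three quantities are additive in $p$. Expanding the square in (2) and using (4) gives

$$\mathscr E(X)=\frac a2\|X\|^2-H_q(X)+\mathscr E(0). \tag{11}$$

*Preparatory result.* All the claims follow from one estimate.

**Lemma 1.** *For all $X\in\mathbb U$ and $Z\in\mathbb R^{d\times N}$,*

$$0\leqslant R_q(X,Z)\leqslant\frac{K}{2\operatorname{sep}(X)}\|Z-X\|^2. \tag{12}$$

*Proof.* Integrate (3) with $z=Z_\theta$ and $r=r_\theta$. For every profile $p$ and all clouds $X,Z$, this gives

$$\langle B_p(X),Z\rangle\leqslant H_p(Z),\qquad\text{with equality if }Z=X. \tag{13}$$

Hence $R_p\geqslant0$.

Let $w_j=D\big(j-\frac{N+1}2\big)$. The gaps of $w$ equal $D$ and those of $q$ are at most $D$, so $w-q$ is a profile. Therefore

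$$0\leqslant R_q\leqslant R_q+R_{w-q}=R_w.$$

It remains to bound $R_w$. In the sum $\sum_{k<l}|x_k-x_l|$, the value $x_j^\uparrow$ is added $j-1$ times and subtracted $N-j$ times. Thus $\langle w,x^\uparrow\rangle=\frac D2\sum_{k<l}|x_k-x_l|$, and (4) gives

$$H_w(Z)=\frac KN\sum_{k<l}\|Z_k-Z_l\|.$$

This function is differentiable at $X\in\mathbb U$. Since $R_w(X,\cdot)$ is minimal at $X$, we get $B_w(X)=\nabla H_w(X)$. So $R_w(X,\cdot)$ is the first order Taylor remainder of $H_w$ at $X$.

The remainder of the norm at $u\neq0$ satisfies

$$\|v\|-\|u\|-\Big\langle\frac u{\|u\|},v-u\Big\rangle=\frac{2\|u\|\|v\|-2\langle u,v\rangle}{2\|u\|}\leqslant\frac{\|v-u\|^2}{2\|u\|}.$$

Apply this to $u=X_k-X_l$ and $v=Z_k-Z_l$. With $\delta=Z-X$, we obtain

$$R_w(X,Z)\leqslant\frac K{2N\operatorname{sep}(X)}\sum_{k<l}\|\delta_k-\delta_l\|^2.$$

The last sum equals $N\|\delta\|^2-\|\sum_k\delta_k\|^2$, which is at most $N\|\delta\|^2$. □

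*Proof of continuity and differentiability.* Sorting is continuous, so $H_q$ and $\mathscr E$ are continuous. By (12), $H_q$ is differentiable at each $X\in\mathbb U$, with gradient $B_q(X)$. By (11),

$$\nabla\mathscr E(X)=aX-B_q(X). \tag{14}$$

This is (7), by (4) and the definition of $q$. The choice of permutations does not matter: $X_\theta$ has ties only for a null set of directions, and $y\circ\sigma_y=y^\uparrow$ for every choice of $\sigma_y$. Inequality (9) is a rewriting of $R_q\geqslant0$.

*Proof of the Lipschitz bound.* Let $X,Z\in\mathbb U_\rho$, and set

$$\delta=Z-X,\qquad g=B_q(Z)-B_q(X),\qquad L=\max\{2a,K/\rho\}.$$

By the definition of $R_q$, for every cloud $T$,

$$R_q(X,T)=R_q(X,Z)+\langle g,T-Z\rangle+R_q(Z,T). \tag{15}$$

Take $T=Z-g/L$. By (12), the left side is non-negative and the last term is at most $\|g\|^2/(2L)$. Hence $\|g\|^2\leqslant2L\,R_q(X,Z)$.

The same holds with $X$ and $Z$ exchanged, and $R_q(X,Z)+R_q(Z,X)=\langle g,\delta\rangle$. So $\|g\|^2\leqslant L\langle g,\delta\rangle$, that is, $\|g-\frac L2\delta\|\leqslant\frac L2\|\delta\|$. It follows that

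$$\|\nabla\mathscr E(Z)-\nabla\mathscr E(X)\|=\|g-a\delta\|\leqslant\frac L2\|\delta\|+\Big(\frac L2-a\Big)\|\delta\|=\kappa_\rho\|\delta\|.$$

This is (8). Every point of $\mathbb U$ is interior to some $\mathbb U_\rho$, so $\mathscr E$ is $\mathscr C^1$ on $\mathbb U$. This completes the proof of Theorem 1. □

*Remark 1.* It is enough to control the separation of one of the two clouds. For $X,Z\in\mathbb U$ with $g\neq0$, take $T=Z+\|\delta\|\,g/\|g\|$ in (15). Then (12) gives $\|g\|\|\delta\|\leqslant R_q(X,T)\leqslant 2K\|\delta\|^2/\operatorname{sep}(X)$. Hence, for all $X,Z\in\mathbb U$,

$$\|\nabla\mathscr E(Z)-\nabla\mathscr E(X)\|\leqslant\Big(a+\frac{2K}{\operatorname{sep}(X)}\Big)\|Z-X\|.$$

This is the type of estimate that concludes [1, Appendix D], with the dependence on $X$ made explicit.

## B Proofs of Section 3

We write $H=H_q$ and $B=B_q$. If some input of positive weight has distinct points, then $q(\theta)$ is strictly increasing for almost every $\theta$.

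*Proof of Proposition 1.* *Part 1.* If $D=0$, all entries of $q(\theta)$ are equal. Then $H$ is linear, and (11) is quadratic.

*Part 2.* Since $(-x)^\uparrow_j=-x^\uparrow_{N+1-j}$, one has

$$\langle q,x^\uparrow\rangle+\langle q,(-x)^\uparrow\rangle=\frac12\sum_j(q_j-q_{N+1-j})(x^\uparrow_j-x^\uparrow_{N+1-j})\geqslant(q_N-q_1)(x_N^\uparrow-x_1^\uparrow),$$

because every term of the sum is non-negative. Fix $X$ with $\operatorname{sep}(X)=1$. As $D>0$, we have $q_N>q_1$ on a set of directions of positive measure. Hence $m=H(X)+H(-X)>0$.

The function $H$ is positively homogeneous of degree one. So, for $t>0$,

$$\mathscr E(tX)+\mathscr E(-tX)-2\mathscr E(0)=at^2\|X\|^2-mt.$$

This is not $o(t)$, which rules out differentiability at $0$.

Next, $\pm\rho X\in\mathbb U_\rho$. By (14) and the equality case of (13),

$$\langle\nabla\mathscr E(\rho X)-\nabla\mathscr E(-\rho X),X\rangle=2a\rho\|X\|^2-m.$$

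By the Cauchy–Schwarz inequality, every Lipschitz constant on $\mathbb U_\rho$ is at least $m/(2\rho\|X\|^2)-a$.

*Part 3.* Suppose that $X_k=X_l$ with $k\neq l$. The ranks of $k$ and $l$ can be exchanged in every direction. Choose them so that $r_\theta(k)>r_\theta(l)$ exactly when $\theta_1>0$. The first coordinate of $B(X)_k-B(X)_l$ is then

$$\frac1N\int\big|q_{r_\theta(k)}(\theta)-q_{r_\theta(l)}(\theta)\big|\,|\theta_1|\,\mathrm d\theta>0.$$

The opposite choice makes it negative. By (13), both choices give subgradients of $H$ at $X$. Since they differ, neither $H$ nor $\mathscr E$ is differentiable at $X$. □

*Proof of Proposition 2.* Here $q(\theta)=(-|\theta_2|,|\theta_2|)$, so that $D=2$, $K=c_2=2/\pi$ and $a=1/4$. Let $u=(x,y)=\|u\|(\cos\alpha,\sin\alpha)$ with $|\alpha|<\pi/2$. Then

$$H(u,-u)=\int|\theta_2|\,|\langle u,\theta\rangle|\,\mathrm d\theta=\frac{\|u\|}{4\pi}\int_0^{2\pi}|\sin(2\phi-\alpha)+\sin\alpha|\,\mathrm d\phi=\frac{\|u\|}\pi(\cos\alpha+\alpha\sin\alpha).$$

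By (11), we recover up to normalization the expression in [1, Section 5.1]:

$$f(u):=\mathscr E(u,-u)=\frac{x^2+y^2+1}4-\frac1\pi\Big(x+y\arctan\frac yx\Big),\qquad x>0.$$

If $\nabla\mathscr E$ is $\kappa$-Lipschitz on $\mathbb U_\rho$, then $\nabla f$ is $2\kappa$-Lipschitz on the half-plane $x\geqslant\rho/2$. At the point $(\rho/2,0)$, one has $\partial_x^2f=\frac12$ and $\partial_y^2f=\frac12-\frac4{\pi\rho}$. Hence

$$\kappa\geqslant\max\Big\{\frac14,\ \frac2{\pi\rho}-\frac14\Big\}=\kappa_\rho.$$

Conversely, $\kappa_\rho$ is a Lipschitz constant by (8). □

*Proof of Corollary 1.* The smallest gap $\gamma(\theta)=\min_j(q_{j+1}(\theta)-q_j(\theta))$ is positive almost everywhere. By compactness,

$$\rho_\star=d\min_{\|e\|=1}\int\gamma(\theta)\,|\langle e,\theta\rangle|\,\mathrm d\theta>0.$$

Let $X\in\mathbb U$, $k\neq l$ and $e=(X_k-X_l)/\|X_k-X_l\|$. For almost every $\theta$, the difference $r_\theta(k)-r_\theta(l)$ has the sign of $\langle e,\theta\rangle$. Therefore

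$$\langle B(X)_k-B(X)_l,e\rangle\geqslant\frac1N\int\gamma(\theta)\,|\langle e,\theta\rangle|\,\mathrm d\theta\geqslant a\rho_\star.$$

By (14), one step of (10) maps $X$ to $X^+=(1-t)X+t\,B(X)/a$, where $t=a\tau_\ell\in(0,1]$. Taking the inner product of $X_k^+-X_l^+$ with $e$ gives

$$\operatorname{sep}(X^+)\geqslant(1-t)\operatorname{sep}(X)+t\rho_\star.$$

The iterates thus stay in $\mathbb U_\rho$ for $\rho=\min\{\operatorname{sep}(X^{[0]}),\rho_\star\}$. They are bounded, because $B$ is bounded and each step is a convex combination.

Finally, (9) gives

$$\mathscr E(X^{[\ell+1]})\leqslant\mathscr E(X^{[\ell]})-\frac\tau2\|\nabla\mathscr E(X^{[\ell]})\|^2.$$

Since $\mathscr E\geqslant0$, the gradients tend to zero. The set $\mathbb U_\rho$ is closed and $\nabla\mathscr E$ is continuous on it, so every cluster point is stationary. □

## References

1. Bonneel, N., Rabin, J., Peyré, G., Pfister, H.: Sliced and Radon Wasserstein barycenters of measures. Journal of Mathematical Imaging and Vision **51**(1), 22–45 (2015). Numbering follows the authors' manuscript
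2. Cannarsa, P., Sinestrari, C.: Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control. Birkhäuser (2004)
3. Cozzi, G., Santambrogio, F.: $\lambda$-geodesic convexity of the squared sliced-Wasserstein distance. Preprint arXiv:2610.20972 (2026)
4. David, H.A.: Gini's mean difference rediscovered. Biometrika **55**(3), 573–575 (1968)
5. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities, 2nd edn. Cambridge University Press (1952)
6. Hertrich, J., Wald, C., Altekrüger, F., Hagemann, P.: Generative sliced MMD flows with Riesz kernels. In: Proc. ICLR (2024)
7. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
8. Rabin, J., Peyré, G., Delon, J., Bernot, M.: Wasserstein barycenter and its application to texture mixing. In: Proc. SSVM'11, LNCS vol. 6667, pp. 435–446
9. Tanguy, E., Flamary, R., Delon, J.: Properties of discrete sliced Wasserstein losses. Mathematics of Computation. Numbering follows arXiv:2307.10352
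10. Vauthier, C.: Gradient descent convergence and second-order analysis of the Sliced-Wasserstein distance. Preprint arXiv:2612.14031 (2026)
11. Vauthier, C., Korba, A., Mérigot, Q.: Towards understanding gradient dynamics of the Sliced-Wasserstein distance via critical point analysis. In: Proc. ICML (2025). arXiv:2502.06525
12. Villani, C.: Topics in Optimal Transportation. American Mathematical Society (2003)
13. Weiszfeld, E.: Sur le point pour lequel la somme des distances de $n$ points donnés est minimum. Tôhoku Mathematical Journal **43**, 355–386 (1937)
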